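\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\C}{\mathbb C}
\newcommand{\En}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}

\title{On the detection threshold of spiked large random tensors of growing rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of a deterministic tensor of order $d\ge3$ and side $n$, observed in an unknown orientation through complex Gaussian noise. Chevreuil and Loubaton gave a sufficient condition for non-detectability at fixed rank. We determine the exact threshold for all tensors whose rank, or whose squared Frobenius norm, is at most $n^{1-c}$, whatever the geometry of their components. The threshold solves a variational problem. It contains the potential known from finite-rank estimation and a new log-determinant term, which can be decisive from rank $\sqrt n$ on. For $d=3$, this classifies all sequences of tensors that stay away from the threshold.
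\end{abstract}

\section{Introduction}

The detection of a low rank matrix, or \emph{spike}, in Gaussian noise is well understood when both dimensions grow at the same rate. Above an explicit threshold, the largest singular value gives a consistent test \cite{BGN}. Below it, the log-likelihood ratio is asymptotically Gaussian, and tests do better than a random choice without being consistent \cite{OMH}.

Tensors of order $d\geq3$ behave differently. Montanari, Reichman and Zeitouni \cite{MRZ} showed by a second moment computation that a weak rank one spike cannot be detected at all. Their bound was improved in \cite{PWB}, and the exact threshold for a symmetric rank one spike was found in \cite{Chen,JLM}. Chen, Handschy and Lerman \cite{CHL} treated sums of $o(n^{(d-2)/4})$ independent symmetric spikes, which are nearly orthogonal. For a spike $X_0$ of fixed rank and arbitrary geometry, Chevreuil and Loubaton \cite{CL} proved non-detectability when
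\begin{equation}\label{eq:CL}
\|X_0\|_F^2<\frac d2\,\inf_{0<q<1}\frac{-\log(1-q^2)}{q^d},
\end{equation}
and asked for a better bound. The limit of the mutual information has since been computed for very general models of finite rank \cite{LML,CMX,RR}; see \cite{BKR,MR} for the difficulties caused by a growing rank. These limits are accurate up to $o(n)$, which does not by itself decide whether the total variation distance vanishes.

This paper gives the exact threshold for every spike of rank at most $n^{1-c}$, and more generally of energy $\|X_0\|_F^2\le n^{1-c}$ (Theorem~\ref{thm:main}). Little room is left, since every spike of energy larger than a constant times $n$ is detectable. The finite-rank potential gives the right threshold at fixed rank, but a wrong one from rank $\sqrt n$ on. Indeed, once a few directions of the spike are partly known, the other directions form a spiked matrix model. That model may stay below its own threshold and still contribute an amount of order $n$ or more to the log-likelihood ratio.

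Several tools come from earlier work. The convexity of the free energy and the perturbation at a contact point belong to the Hamilton--Jacobi approach \cite{Mourrat,CMX}; tangents at the endpoints of an interpolation are also used in \cite{Interp}. We apply these ideas to fractional moments. The non-symmetric part of an overlap matrix was controlled at fixed rank in \cite{Mourrat,Barbier}. Our estimators are versions of the cycle statistics of \cite{BM}. The final split into large and small overlaps follows \cite{MRZ,CL}.

\section{Model, notation, and background}

The order $d\ge3$ is fixed and $n\to\infty$. The noise $Z\in\bigotimes^d\C^n$ has i.i.d.\ $\mathcal N_\C(0,1/n)$ entries. The spike $X_0$ is any tensor, depending on $n$, and $\En=\|X_0\|_F^2$ is its energy. We test
\[
\mathcal H_0:\ Y=Z\qquad\text{against}\qquad \mathcal H_1:\ Y=(\Theta_1\otimes\cdots\otimes\Theta_d)X_0+Z,
\]
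where the $\Theta_k$ are unknown unitary matrices. We write $X_{(I)}$ for the unfolding of $X_0$ whose rows are indexed by the modes in $I$, and $A_k=X_{(k)}X_{(k)}^*$. Constants $c,C>0$ do not depend on $n$, and $L_n$ denotes a quantity of the form $(\log n)^C$.

A \emph{tuple} $W=(W_1,\dots,W_d)$ consists of square matrices. Products, adjoints and the order $\preceq$ act componentwise. We set
\[
\tr W=\sum_k\tr W_k,\quad V\cdot W=\Re\tr V^*W,\quad |W|^2=W\cdot W,\quad \|W\|=\max_k\|W_k\|,
\]
where $\|W_k\|$ is the operator norm, and $\rk W=\max_k\rk W_k$. The letter $P$ denotes a tuple of orthogonal projectors, and $P^\perp=I-P$. The two basic functions are
\[
H(W)=\big\langle(W_1\otimes\cdots\otimes W_d)X_0,X_0\big\rangle,\qquad
\Phi(Q)=\tr\phi(Q),\quad \phi(q)=-\log(1-q)-q .
\]
Note that $q^2/2\le\phi(q)\le q^2/(2-2q)$. The form $H$ is multilinear. It is nonnegative and nondecreasing on positive semidefinite tuples. If the arguments outside $I$ are frozen, its array of coefficients is $X_{(I)}(\bigotimes_{k\notin I}W_k)^TX_{(I)}^*$, whose Frobenius norm is at most $\En\prod_{k\notin I}\|W_k\|$. For $I=\{i,j\}$ we call this array $S_{ij}(W)$. With $W^+=(W^*W)^{1/2}$ and $W^-=(WW^*)^{1/2}$, the polar decomposition and Cauchy--Schwarz give
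\begin{equation}\label{eq:polar}
|H(W)|^2\le H(W^+)H(W^-),\qquad \|S_{ij}(W)\|_F^2\le\|S_{ij}(W^+)\|_F\|S_{ij}(W^-)\|_F .
\end{equation}

A \emph{positive form} is a symmetric complex bilinear form on tuples such that
\[
\M[W,W]=2\sum_{i<j}\tr\big(S_{ij}(W_i\otimes W_j)\big),\qquad S_{ij}\succeq0 .
\]
We identify it with the self-adjoint operator on Hermitian tuples for which $\M[V,W]=V\cdot\M W$. Its norm, trace $\Tr$ and Hilbert--Schmidt norm are those of this operator; thus $\|\M\|_\HS^2=2\sum_{i<j}\|S_{ij}\|_F^2$. The Hessian $\M_Q$ of $H$ at $Q\succeq0$ is the positive form with $S_{ij}=S_{ij}(Q)$. The compression of $\M$ is $\M^P[V,W]=\M[P^\perp VP^\perp,P^\perp WP^\perp]$.

Write $S_{ij}=\sum_a\mathrm{vec}(B_a)\mathrm{vec}(B_a)^*$, where the rows of $B_a$ belong to mode $i$ and its columns to mode $j$. Call the $B_a$ and their transposes \emph{letters}. In a \emph{word} $w=a_1a_2\cdots$, the column mode of each letter is the row mode of the next, and $B_w=B_{a_1}\overline{B_{a_2}}B_{a_3}\cdots$. Then
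\begin{equation}\label{eq:words}
(\M^pW)_i=\sum_j\ \sum_{w:\,i\to j,\ |w|=p}B_wW_jB_w^*\qquad(\text{with }W_j^T\text{ if $p$ is odd}).
\end{equation}
Two consequences will be used. First, $\Tr\M^{2p}$ is the sum of $|\tr B_w|^2$ over closed words, so it increases with the $S_{ij}$. Second, $\M$ preserves the order $\preceq$, which gives the \emph{Schur test}: if $B\succ0$ and $\M B\preceq\theta B$, then $\|\M\|\le\theta$.

\section{Prior on the spike. Moments of the likelihood ratio}

As in \cite{CL}, we take the $\Theta_k$ independent and Haar distributed. Let $\mathbb P_0,\mathbb P_1$ be the laws of $Y$, $\Lambda$ their likelihood ratio and $\TV$ their total variation distance. A consistent test exists if and only if $\TV\to1$, and no test beats a random choice if and only if $\TV\to0$. Since $\Lambda$ is unitarily invariant, the tests built below work equally well in every fixed orientation.

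We need to compare several Gaussian channels. Let $\pi$ be a prior. A \emph{kernel} is a function $K(x,x')=\Re\langle\xi(x),\xi(x')\rangle$, with $\xi$ a bounded map into a finite-dimensional space. For a standard complex Gaussian vector $g$, put
\[
\ell(x)=e^{2\Re\langle g,\xi(x)\rangle-K(x,x)},\qquad \Lambda_K=\int\ell\,d\pi,\qquad
\F_m(K)=\frac{\log\E\Lambda_K^m}{m(m-1)}\quad(1<m\le2),
\]
and $\F_1(K)=\E\Lambda_K\log\Lambda_K$. Brackets $\langle f\rangle$ denote averages over independent samples $x,x',\dots$ from the Gibbs measure $\mu=\ell\pi/\Lambda_K$. Let $\hE$ be the expectation tilted by $\Lambda_K^m$, and $\nu_K(f)=\hE\langle f(x,x')\rangle$. When $m=1$, $\mu$ is the posterior given the observation $\xi(x)+g$.

In our model $x=\Theta$ and the \emph{overlap} is the tuple $R=\Theta'^*\Theta$. The likelihood ratio $\Lambda$ corresponds to the kernel $n\eta$, where $\eta=\Re H(R)$. For $h\succeq0$, the kernel $nh\cdot R$ corresponds to a noisy observation of $\Theta h^{1/2}$.

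\begin{lem}\label{lem:convex}
Let $1\le m\le2$.
\begin{itemize}
\item[(a)] Along a segment of kernels with direction $\dot K$, write $\dot K(x,x')=k_0+k_1(x)+k_1(x')+k_2(x,x')$, with $k_1,k_2$ centred under $\mu$ in each variable. Then $\F_m'=\nu_K(\dot K)$ and
\begin{equation}\label{eq:hess}
\F_m''=\hE\big[2\langle k_2^2\rangle+4(m-1)\langle k_1^2\rangle\big]+m(m-1)\widehat{\mathrm{Var}}(k_0).
\end{equation}
Hence adding a kernel increases $\F_m$, and for all kernels $K,K'$,
\begin{equation}\label{eq:tangent}
\F_m(K')\ge\F_m(K)+\nu_K(K'-K).
\end{equation}
\item[(b)] The relative entropy of $\nu_K$ with respect to $\pi\otimes\pi$ is at most $2\nu_K(K)$.
\item[(c)] $0\le\F_m(K)\le\F_2(K)=\frac12\log\iint e^{2K}d\pi\,d\pi$.
\end{itemize}
\end{lem}

\begin{proof}
(a) For bounded $f(x_1,\dots,x_p)$, Gaussian integration by parts shows that the derivative of $\E\Lambda_K^m\langle f\rangle$ is
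\[
\E\Lambda_K^m\Big\langle f\Big(\sum_{a\ne b\le p}\dot K_{ab}+2(m-p)\sum_{a\le p}\dot K_{a,p+1}+(m-p)(m-p-1)\dot K_{p+1,p+2}\Big)\Big\rangle .
\]
Apply this with $p=0$, and then with $f=\dot K_{12}$. The identities $\langle\dot K_{12}^2\rangle=k_0^2+2\langle k_1^2\rangle+\langle k_2^2\rangle$ and $\langle\dot K_{12}\dot K_{13}\rangle=k_0^2+\langle k_1^2\rangle$ give \eqref{eq:hess}. The case $m=1$ is a limit. Finally $\nu_K(K')=\hE\|\langle\xi'\rangle\|^2\geq0$.

(b) The triple $(g,x,x')$ has density $\Lambda_K^{m-2}\ell(x)\ell(x')/\E\Lambda_K^m$. Compare it with the density $\ell(x)\ell(x')e^{-2K(x,x')}$, whose $(x,x')$ marginal is $\pi\otimes\pi$. The relative entropy is $2\nu_K(K)+(m-2)\hE\log\Lambda_K-\log\E\Lambda_K^m$. The last two terms are nonpositive, because $m\mapsto\log\E\Lambda_K^m$ is convex and vanishes at $0$ and $1$. Passing to marginals decreases the entropy.

(c) If $F$ is a convex Lipschitz function of a Gaussian vector, then $m\mapsto m^{-1}\log\E e^{mF}$ is convex \cite{ChenConvex}. For $F=\log\Lambda_K$ this function is $(m-1)\F_m$, so $\F_m$ increases with $m$.
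\end{proof}

Let $\ell'$ be the weight of a second kernel $K'$, with independent noise, and $\Gamma=\E'\langle\ell'\rangle^m$. Since $\Lambda_K\langle\ell'\rangle$ has the law of $\Lambda_{K+K'}$,
\begin{equation}\label{eq:Gamma}
\hE\,\Gamma=\exp\big(m(m-1)(\F_m(K+K')-\F_m(K))\big).
\end{equation}

The next lemma gathers the properties of the Haar measure that we need.

\begin{lem}\label{lem:haar}
Let $U$ be Haar in $U(n)$, and let $G$ have i.i.d.\ $\mathcal N_\C(0,1/n)$ entries.
\begin{itemize}
\item[(a)] For every matrix $T$ and integer $p$, $\E|\tr UT|^{2p}\le\E|\tr GT|^{2p}$. Hence $\E e^{2\Re\tr UT}\le e^{\|T\|_F^2/n}$.
\item[(b)] $\E f(U)\le\E f(\sqrt2G)$ for every convex $f$.
\item[(c)] A random tuple $R\in U(n)^d$ of relative entropy $ns$ can be coupled with a Haar tuple $U$ so that $\E|R-U|^2\le Cs$. Also, a Haar tuple lies within distance $t$ of any given set of measure $1/2$, except with probability $2e^{-cnt^2}$.
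\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\|T\|_F=1$ and let $x$ be the spectrum of $TT^*$. Expanding $(\tr UT)^p$ in characters and using Schur orthogonality,
\[
\E|\tr UT|^{2p}=p!\sum_{\lambda\vdash p,\ \lambda_{n+1}=0}f_\lambda s_\lambda(x)\prod_{(i,j)\in\lambda}(n+j-i)^{-1}.
\]
Here $f_\lambda$ counts standard tableaux, and the weights $f_\lambda s_\lambda(x)$ form the Schur--Weyl distribution. O'Donnell and Wright \cite{OW} proved that if $x$ majorizes $y$, the two distributions can be coupled so that the first shape dominates the second. The product decreases in the dominance order. So the sum is largest for uniform $x$, where the right-hand side equals $n^{-p}\sum f_\lambda^2\le p!\,n^{-p}$.

(b) In the polar decomposition $G=UG^+$ the factors are independent and $\E G^+=c_nI$. The second and fourth normalized moments of $G^+$ are $1$ and $2$, so $c_n\ge2^{-1/2}$ by H\"older's inequality. Apply Jensen's inequality, using $\E G=0$.

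(c) The group $U(n)$ satisfies a logarithmic Sobolev inequality with constant $C/n$ \cite{MM}. It tensorizes, and it implies both statements \cite{OV}.
\end{proof}

\section{Extending known results}

For a Gaussian prior and fixed rank, the formula of \cite{CMX} for the limit of $\F_1(n\eta)/n$ is the supremum of $H-\Phi$. This suggests the norm
\[
\rho_0(X_0)=\sup_{0\preceq Q\prec I,\ Q\neq0}\sqrt{H(Q)/\Phi(Q)} .
\]
We first show that $\rho_0>1$ implies detection for every tensor. Let $\psi(v)=v-\log(1+v)$, whose Legendre transform on $[0,\infty)$ is $\phi$.

\begin{lem}\label{lem:linear}
\begin{itemize}
\item[(a)] Let $m=1$, and let $0\preceq Q\prec I$ be supported in $P$. There is $h\succeq0$ supported in $P$ such that $K=nh\cdot R$ satisfies $P\nu_K(R)P\succeq Q$ and $\nu_K(K)-\F_1(K)\le n\Phi(Q)$.
\item[(b)] Fix $m>1$ and put $b=m^3$. Let $\rk P=o(n)$, let $h\succeq0$ be supported in $P$, and let $K'$ be a kernel depending only on $P^\perp RP^\perp$. For large $n$,
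\[
\F_m(nh\cdot R+K')\le \tfrac nb\tr\psi(bh)+\F_m(K'),
\]
where the last term is computed for Haar unitaries of the range of $P^\perp$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The Gaussian law maximizes entropy at given covariance, so $\F_1(nh\cdot R)\ge n\tr\psi(h)$. Therefore $\F_1(nh\cdot R)-nh\cdot Q$ is coercive and at least $-n\Phi(Q)$. Minimize it over $h\succeq0$ supported in $P$. The first order conditions are $P\nu_K(R)P\succeq Q$ and $h\cdot\nu_K(R)=h\cdot Q$.

(b) Consider first a uniform unit vector $x\in\C^N$ and the kernel $Nv\,\Re\langle x,x'\rangle$, with $2N/(2N-1)\le m$. The derivative of $\F_m$ in $v$ is $Nq$, where $q=\hE a^2$ and $a=\|\langle x\rangle\|$. Under $\mu$, the variable $t=\Re\langle x,g\rangle/\|g\|$ has mean $a$ and density proportional to $e^{2\sqrt{Nv}\|g\|t}(1-t^2)^{N-3/2}$. Integration by parts gives
\[
(2N-1)a=2\sqrt{Nv}\,\|g\|\langle1-t^2\rangle\le2\sqrt{Nv}\,\|g\|(1-a^2).
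\]
With $w^2=\hE\|g\|^2/N$, Jensen's inequality yields $\sqrt q/(1-q)\le m\sqrt v\,w$. Gaussian integration by parts gives $\hE\|g\|^2=N+m\sqrt{Nv}\,\hE a\|g\|$. Hence $w\le1/w+m\sqrt{vq}\le m\sqrt{v/q}$, and so $q/(1-q)\le m^2v$. If $N\ge n/m$, integrating shows that the kernel $nv\Re\langle x,x'\rangle$ has $\F_m\le n\psi(bv)/b$.

Now diagonalize $h$ and condition on one column of $\Theta$ in the range of $P$. The conditional partition function of the other columns uses independent noise. Its law does not depend on that column, and it is the law of the same model in one dimension less. By Minkowski's inequality, $\|\Lambda_K\|_m$ is at most the product of the two $L^m$ norms. Repeat for each column in $P$.
\end{proof}

\begin{lem}\label{lem:test}
If $\F_1(t_0n\eta)\ge cn$ for a fixed $t_0<1$, then $\TV=1-O(1/n)$.
\end{lem}

\begin{proof}
Let $D(t)=\F_1(tn\eta)$, and let $\Lambda_t$ be the likelihood ratio for the spike $\sqrt tX_0$. Under the alternative, the law of $\log\Lambda_t$ does not depend on the orientation. Its mean is $D(t)$, and its variance is at most $2tD'(t)$ by the Gaussian Poincar\'e inequality. Since $\int_{t_0}^1D'/D^2\le1/(cn)$, some $t\in[t_0,1]$ has $D'(t)/D(t)^2\le C/n$. The test $\log\Lambda_t>D(t)/2$ then has errors at most $e^{-D(t)/2}$ and $O(1/n)$. Apply it to $\sqrt tY+\sqrt{1-t}Z'$, with fresh noise $Z'$.
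\end{proof}

\begin{thm}\label{thm:first}
For every tensor, $\F_1(n\eta)\ge n\sup_Q(H(Q)-\Phi(Q))$. If $\liminf\rho_0>1$, then $\TV=1-O(1/n)$.
\end{thm}

\begin{proof}
Take $K$ from Lemma~\ref{lem:linear}(a) with $P=I$. The modes are independent under $\nu_K$, so $\nu_K(\eta)=H(\nu_K(R))\ge H(Q)$. The inequality follows from \eqref{eq:tangent}. Since $\phi(q)/q^3$ decreases on $(0,1/2]$, scaling $Q$ up until $\|Q\|\ge1/2$ does not decrease $H/\Phi$. So we may assume $\Phi(Q)\ge1/8$, and Lemma~\ref{lem:test} applies.
\end{proof}

\begin{rem}\label{rem:rho0}
Let $\beta_d^2=d\min_q\phi(q)/q^d$. If all the $A_k$ have rank at most $r$, then
\begin{equation}\label{eq:rho0}
\En/r\le\beta_d^2\rho_0^2\le\En .
\end{equation}
For the first inequality, take $Q_k$ proportional to the projector on the range of $A_k$. For the second, use $H(Q)\le\En\prod_k\|Q_k\|\le\frac\En d\sum_k\|Q_k\|^d$. In particular, every spike with $\En\ge(\beta_d^2+c)n$ is detectable.
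\end{rem}

\section{The exact threshold}

For a positive form $\M$ with eigenvalues $\mu_i$, put
\[
\LL(\M)=-\frac14\sum_i\log\max\big(1-\mu_i^2,\ 1/n\big).
\]
We call $X_0$ \emph{subcritical} if
\begin{equation}\label{eq:criterion}
H(Q)+\frac1n\,\LL(\M_Q)\le\Phi(Q)\qquad\text{for all }0\preceq Q\prec I .
\end{equation}
Shrinking $X_0$ preserves this property. Let $\rho=\rho(X_0)$ be the infimum of the $t>0$ such that $X_0/t$ is subcritical. It is homogeneous of degree one, and $\rho\ge\rho_0$.

\begin{thm}\label{thm:main}
Assume that $\En\le Cn^{1-c_0}$ for some $c_0\in(0,1)$.
\begin{itemize}
\item[(i)] If $\liminf\rho>1$, then $\TV=1-O(1/n)$.
\item[(ii)] If $\limsup\rho<1$ and $d\ge4$, then $\TV\to0$.
\item[(iii)] Let $\limsup\rho<1$ and $d=3$. If $\En=o(\sqrt n)$, then $\TV\to0$. If $\En=O(\sqrt n)$, then $\mathbb P_1$ is contiguous to $\mathbb P_0$.
\end{itemize}
The same conclusions hold if the assumption on $\En$ is replaced by $\rk A_k\le n^{1-c_0}$ for all $k$, and so for all tensors of rank at most $n^{1-c_0}$.
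\end{thm}

The last sentence follows from the rest: either $\rho_0\ge2$ and Theorem~\ref{thm:first} applies, or \eqref{eq:rho0} bounds the energy. In order three, no assumption is needed.

\begin{cor}\label{cor:three}
Let $d=3$, $\rho\to\rho_\infty\in[0,\infty]\setminus\{1\}$ and $\En/\sqrt n\to\gamma\in[0,\infty]$. If $\rho_\infty>1$ or $\gamma=\infty$, then $\TV\to1$. If $\rho_\infty<1$ and $\gamma=0$, then $\TV\to0$. In the remaining case, $\TV$ stays away from $0$ and $1$.
\end{cor}

\begin{proof}
The statistic $n^{-3/2}(n\|Y\|_F^2-n^3)$ is asymptotically standard normal under $\mathcal H_0$. Under $\mathcal H_1$ it is shifted by $\En/\sqrt n$, plus a centred term of variance $2\En/n^2$. This settles $\gamma=\infty$ and keeps $\TV$ away from $0$ if $\gamma>0$. Theorem~\ref{thm:main} gives the rest.
\end{proof}

Before the proof, we compare the theorem with \eqref{eq:CL}. We always have $\LL(\M_Q)\le C\En^2\Phi(Q)\log n$. So at fixed rank the threshold is $\rho_0=1$, and by \eqref{eq:rho0} the spike is undetectable as soon as $\limsup\|X_0\|_F<\beta_d$. This already improves \eqref{eq:CL}, because $\phi(q)>-\frac12\log(1-q^2)$. For $d=3$, the bound on $\|X_0\|_F$ goes from $1.71$ to $2.09$.

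\begin{rem}
The term $\LL$ cannot be dropped. Let $a\to0$, $ar=\gamma\sqrt n$ and
\[
X_0=e_1^{\otimes(d-2)}\otimes\Big(\lambda\,e_1\otimes e_1+\sqrt a\sum_{i=2}^{r+1}e_i\otimes e_i\Big).
\]
Then $\rho_0\le\lambda/\beta_d+\sqrt a$. At $Q_k=q_ke_1e_1^*$, the Hessian has the eigenvalues $\pm a\prod_{k\le d-2}q_k$, each with multiplicity at least $r^2$. So the spike is detectable whenever, for some $q_1,\dots,q_d$,
\[
\lambda^2\prod_{k}q_k+\frac{\gamma^2}2\prod_{k\le d-2}q_k^2>\sum_k\phi(q_k).
\]
For $\lambda=0$ and large $\gamma$, this happens although $\rho_0\to0$. The two terms also cooperate: for $d=3$, $\lambda=2$, $\gamma=0.8$ and $q_k=2/3$, the inequality reads $1.327>1.296$.
\end{rem}

We turn to the proof. Most of it takes place under the assumption
\begin{equation}\label{eq:S}
\En\le Cn^{1-c_0},\qquad\rho_0^2\le\theta_0<1,\qquad\rho\le C .
\end{equation}
We set $\theta=(1+\theta_0)/2$ and $\ve=n^{-c_0/6}$, so that $\En\le Cn\ve^6$. Given $Q\succeq0$, we write $Q=\hat Q+Q^s$, where $\hat Q$ is the spectral part above $\ve$, and we let $P^0$ be the projector on the range of $\hat Q$. Thus $\|Q^s\|\le\ve$ and $\rk P^0\le|Q|^2/\ve^2$.

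\paragraph*{Removing a few directions.}
The Hessian may have eigenvalues above $1$, but they disappear after a compression that barely changes $\LL$.

\begin{lem}\label{lem:det}
Assume \eqref{eq:S}. Let $s\ge1$, $0\preceq Q\preceq I$ and $|Q|^2\le Cs$.
\begin{itemize}
\item[(a)] If $\|W\|\le C$ and $|W|^2\le Cs$, then $|H(W)|\le Cs$ and $\|S_{ij}(W)\|_F^2\le Cns$.
\item[(b)] Let $h\succeq0$ with $|h|^2\le Cs$, and let $0<\delta\le\delta_0$, a small constant. Any $P'$ can be enlarged to some $P$ with $\rk(P-P')\le Cs/\delta^2$, such that $\|\M_Q^P\|\le\theta$ and $\|(\M_Q^P)^j(P^\perp hP^\perp)\|\le\delta$ for all $j\ge0$.
\item[(c)] If $\rk P\le Cs/\ve^2$, then $\|\M_Q-\M_Q^P\|_\HS^2\le Cns\ve^4$. If also $\|\M_Q^P\|\le\theta$, then $\LL(\M_Q)=\LL(\M_Q^P)+o(ns)$.
\item[(d)] If $0\preceq Q'\preceq Q$, then $\LL(\M_{Q'})\le\LL(\M_Q)+o(ns)$.
\end{itemize}
\end{lem}

\begin{proof}
The first bound in (a) follows from \eqref{eq:polar}, after scaling $W$ so that $\|W\|\le1/2$.

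(b) Let $0\preceq B\preceq\delta_0I$ and $t=1+2\delta_0$. The Hessian of $\Phi$ is bounded on $0\preceq\cdot\preceq\frac{1+\delta_0}{t}I$. Expanding around $B/t$,
\[
\tfrac12\M_Q[B,B]\le H(Q+B)\le t^d\theta_0\Phi\big((Q+B)/t\big)\le\tfrac{\theta'}2|B|^2+Cs,
\]
with $\theta'<\theta$ if $\delta_0$ is small. Now maximize $(h+I/n)\cdot B+\frac12\M_Q[B,B]-\frac\theta2|B|^2$ over $0\preceq B\preceq\delta P'^\perp$. The maximum is nonnegative, so the maximizer has $|B|^2\le Cs$. Add to $P'$ the eigenspace $\{B=\delta\}$, and let $\bar B=P^\perp BP^\perp\preceq B$. Positive variations supported in $P^\perp$ are allowed, so
\[
\theta\bar B\succeq P^\perp(h+I/n)P^\perp+\M_Q^P\bar B .
\]
The Schur test gives $\|\M_Q^P\|\le\theta$, and $(\M_Q^P)^j(P^\perp hP^\perp)\preceq\bar B$ by induction.

(c) Let $\rk P\le l$ with $l\ge s$, and put $S=S_{ij}(Q)$, $\Pi=P_i\otimes I$. A unit vector in the range of $\Pi$ lies in the range of $P_i\otimes P'_j$ for some projector $P'_j$ of rank at most $l$. So $\|\Pi S\Pi\|\le Cl$ by the first bound in (a), and $\|\Pi S\|_F^2\le\|\Pi S\Pi\|\tr S\le Cl\En$. Hence
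\begin{equation}\label{eq:HSclose}
\|\M_Q-\M_Q^P\|_\HS^2\le Cl\En ,
\end{equation}
which is the first claim. By the Hoffman--Wielandt inequality, the eigenvalues $\mu_i$ of $\M_Q$ and $\mu_i'$ of $\M_Q^P$ can be paired so that $\sum(\mu_i-\mu_i')^2\le Cl\En$.

With $P$ from (b) and $\delta=\delta_0$, this gives $\sum(|\mu_i|-\theta)_+^2\le Cs\En$. Since $\rho\le C$, criterion \eqref{eq:criterion} at $Q/2$ gives $\sum\min(\mu_i^2,1)\le Cns$. So $\|\M_Q\|_\HS^2\le Cns$, and \eqref{eq:polar} completes (a).

If $|\mu_i'|\le\theta$, the corresponding terms of the two sums $\LL$ differ by at most $C|\mu_i'||\mu_i-\mu_i'|+C(\mu_i-\mu_i')^2\log n$. Cauchy--Schwarz completes (c).

(d) Take $P$ from (b) for $Q$. We have $\Tr(\M_{Q'}^P)^{2j}\le\Tr(\M_Q^P)^{2j}$ for all $j$. So $\|\M^P_{Q'}\|\le\theta$ and $\LL(\M_{Q'}^P)\le\LL(\M_Q^P)$. Apply (c) twice.
\end{proof}

Rescaling individual arguments in (a) gives two rules, for $W$ as in (a).
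\begin{itemize}
\item[(R1)] If three of the $W_k$ have norm at most $\delta$, then $|H(W)|\le C\delta s$.
\item[(R2)] If $\|W_k\|=o(1)$ and $\|W_k\|_F^2=o(s)$ for one $k$, then $H(W)=o(s)$, and $\|S_{ij}(W)\|_F^2=o(ns)$ for $i,j\ne k$.
\end{itemize}

\paragraph*{Quadratic kernels.}
The next lemma explains the term $\LL$. For $\|\M\|\le\theta$, put $\LL'(\M)=\frac12\sum_{j\text{ odd}}\Tr\M^{j+1}$. This is the derivative of $\LL(v\M)$ at $v=1$, and $\LL'\ge\LL$.

\begin{lem}\label{lem:quad}
Let the prior be Haar on $\prod_kU(N_k)$, with $n-o(n)\le N_k\le n$. Let $\M$ be a positive form with $\|\M\|\le\theta$, let $h\succeq0$, and suppose $|h|^2+\|\M\|_\HS^2/n\le Cs$. Put
\[
K=nh\cdot R+\tfrac n2\Re\M[R,R],\qquad \bar Q=(1-\M)^{-1}h .
\]
\begin{itemize}
\item[(a)] $\F_m(K)\le\frac n2h\cdot\bar Q+\LL(\M)+o(ns)$ for $1\le m\le2$.
\item[(b)] Let $m=1$, $\|\M\|_\HS=o(n)$ and $\sup_j\|\M^jh\|=o(1)$. Then
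\begin{equation}\label{eq:deficit}
\nu_K(K)-\F_1(K)\le\tfrac n2|\bar Q|^2+\LL'(\M)-\LL(\M)+o(ns).
\end{equation}
Let $p\to\infty$ slowly enough and $Q_p=\sum_{j\le p}\M^jh$. For every tuple $\hat Q\succeq0$ of sizes $n-N_k$,
\begin{equation}\label{eq:wickH}
\nu_K\big(H(\hat Q\oplus R)\big)\ge(1-o(1))\Big[H(\hat Q\oplus Q_p)+\frac1{2n}\sum_{j\le p\text{ odd}}\Tr\big(\M_{\hat Q\oplus Q_p}\M^j\big)\Big].
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(a) By Lemma~\ref{lem:convex}(c), it suffices to bound the Haar average of $e^{2K}$. The exponent is affine in each $R_k$. By Lemma~\ref{lem:haar}(a), we may replace the $R_k$ one by one with Gaussian matrices of variance $1/N$, where $N=\min N_k$. Write such a tuple as $G'+iG''$ with Hermitian $G',G''$. The exponent becomes $2nh\cdot G'+n\M[G',G']-n\M[G'',G'']$. The Gaussian integral gives $\F_2(K)\le\mathcal V(n/N)$, where
\[
\mathcal V(v)=\tfrac n2v^2\,h\cdot(1-v\M)^{-1}h+\LL(v\M).
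\]
The first two derivatives of $\mathcal V$ are $O(ns)$ near $[0,1]$, and (a) follows.

(b) The kernel $K$ corresponds to observing $Y_a=\Theta_iB_a\Theta_j^T+Z_a$ for each letter, and $y_e=\Theta_kb_e+z_e$ for vectors with $\sum_eb_eb_e^*=h_k$. Noise entries have variance $1/n$, and a transposed letter gives the transposed observation. A \emph{rooted word} $v$ is a word, possibly empty, followed by some $b_e$. Form the products $Y_w,y_v,b_v$ with alternating conjugation, like $B_w$. Without noise, $y_v=\Theta_kb_v$, and $Y_w=\Theta_iB_w\Theta_j^T$ when $|w|$ is odd.

Fix a set $J$ of modes and an integer $p$. Consider the family $(f_\alpha)$ of all tensors
\[
:\!\bigotimes_{k\in J}y_{v_k}\!:\qquad\text{and}\qquad n^{-1/2}:\!Y_w\otimes\!\!\bigotimes_{k\in J\setminus\{i,j\}}\!\!y_{v_k}\!:\,.
\]
Here $v_k$ starts in mode $k$, the word $w$ has odd length and joins two modes $i<j$ of $J$, and words have at most $p$ letters. Colons denote Wick ordering with respect to the noise, so the mean of $f_\alpha$ given $\Theta$ is the noiseless product. We claim that
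\begin{equation}\label{eq:bessel}
\E\Big\|\sum_\alpha c_\alpha f_\alpha\Big\|^2\le(1+o(1))\sum_\alpha|c_\alpha|^2 .
\end{equation}

By invariance take $\Theta=I$, and expand each position as signal plus noise. There are $O(1)$ shapes, a shape being the list of lengths, modes and noise positions. In a pure noise term, identity matrices (``wires'') join in pairs the output indices and the indices of the noise factors. The term is normalized by $n^{-1/2}$ per wire. The inner product of two such terms is a sum over Wick pairings, each contributing a factor at most $n$ per closed loop. The number of loops equals the number of wires only if the two wirings coincide. Every chain starts at an output index, so this forces the same $\alpha$ and the identity pairing, which contributes at most $1$. Any other pairing contributes $O(1/n)$, and it determines the letters on one side from those on the other. By Cauchy--Schwarz, the pure noise part satisfies \eqref{eq:bessel}.

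In any other term, each maximal run of signal positions either replaces a wire by a matrix $B_u$, or ends a chain with a vector $b_v$. By \eqref{eq:words}, the Gram matrix of the $B_u$ of length $j\geq1$ has norm at most $\|\M^j\|_\HS=o(n)$, against the normalization $n$ of a wire. The Gram matrix of the $b_v$ with $j$ letters has norm at most $\|\M^jh\|=o(1)$. Before symmetrization, terms of the same shape with different noise factors are orthogonal, and symmetrization costs a factor depending only on $p$ and $d$. So these terms have squared norm $o(\sum|c_\alpha|^2)$. This proves \eqref{eq:bessel}, also for $p\to\infty$ slowly.

For a deterministic tensor $T$, let $\xi=(\bigotimes_{k\in J}\Theta_k)T$ and $c_\alpha=\E\langle\xi,f_\alpha\rangle$. The $f_\alpha$ are functions of the observations. So \eqref{eq:bessel} and Cauchy--Schwarz show that the posterior mean of $\xi$ has expected squared norm at least $(1-o(1))\sum|c_\alpha|^2$. As $T$ is arbitrary,
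\[
\nu_K\Big(\bigotimes_{k\in J}R_k\Big)\succeq(1-o(1))\Big[\bigotimes_{k\in J}(Q_p)_k+\frac1n\sum_{i<j\in J}\Sigma_{ij}\otimes\!\!\bigotimes_{k\in J\setminus\{i,j\}}\!\!(Q_p)_k\Big],
\]
where $\Sigma_{ij}=\sum_w\mathrm{vec}(B_w)\mathrm{vec}(B_w)^*$, over odd words from $i$ to $j$ of length at most $p$. Expanding $H(\hat Q\oplus R)$ over $J$ gives \eqref{eq:wickH}.

Apply the same inequality to the kernels $vK$, $0\le v\le1$, with $|J|\le2$. It gives $\nu_{vK}(K)\ge\mathcal V'(v)-o(ns)$, and therefore $\F_1(K)\ge\mathcal V(1)-o(ns)$. By (a), $\F_1(vK)\le\mathcal V(v)+o(ns)$ for $v$ slightly above $1$. Convexity then yields $\nu_K(K)\le\mathcal V'(1)+o(ns)$. Finally $\mathcal V'(1)-\mathcal V(1)=\frac n2|\bar Q|^2+\LL'-\LL$.
\end{proof}

\paragraph*{Above the threshold.}

\begin{prop}\label{prop:above}
Assume \eqref{eq:S} and $\rho>1$. For each fixed $u>1$, $\F_1(un\eta)\ge cn$ for large $n$.
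\end{prop}

\begin{proof}
\emph{Choice of $Q$.} Fix a small $c_1$ with $u(1-c_1)>1$, and take $Q\succ0$ violating \eqref{eq:criterion}. If $|Q|<c_1$, multiply $Q$ by $t=c_1/|Q|$. Then $\|\M_{tQ}\|\le Cc_1\le1/2$. So $H$ and $\LL$ are multiplied by at least $t^2$, and $\Phi$ by at most $t^2/(1-c_1)$. Next replace $Q$ by a maximizer of $H-\Phi$ among the tuples above it. This multiplies $\Phi$ by at most $1/(1-\theta_0)$. With $s=1+\Phi(Q)$, Lemma~\ref{lem:det}(d) and the first order condition give
\begin{equation}\label{eq:violate}
\Phi(Q)\ge cs,\qquad H(Q)+\tfrac1n\LL(\M_Q)\ge(1-c_1)\Phi(Q)-o(s),\qquad\nabla H(Q)\preceq\phi'(Q).
\end{equation}
Also $s\le Cn\ve^6$, because $H\le\En$ and $\LL\le C\En^2\log n$.

\emph{Choice of a quadratic kernel.} Expanding $Q=\hat Q+Q^s$ shows that $\M_{\hat Q}Q^s\preceq\nabla H(Q)$ and $\M_QQ^s\preceq d\,\nabla H(Q)$. On the range of $P^{0\perp}$ we have $\phi'(Q)\preceq(1+2\ve)Q^s$. Hence
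\[
h^0:=(1+2\ve)Q^s-\M_{\hat Q}^{P^0}Q^s\succeq0,\qquad \M_Q^{P^0}Q^s\preceq2dQ^s ,
\]
and $\|\M_Q^{P^0}\|\le2d$ by the Schur test. The tuple $W=(\M_Q^{P^0}-\M_{\hat Q}^{P^0})Q^s$ lies between $0$ and $2dQ^s$. So $|W|^2\le2d\,W\cdot Q^s=O(\ve s)$, by (R1).

Apply Lemma~\ref{lem:det}(b) to $h^0$ and $P^0$, with $\delta=\sqrt\ve$. With the resulting $P$, put $\M=\M_Q^P$, $h=P^\perp h^0P^\perp$ and $Q^t=P^\perp QP^\perp$. The tuple $Q^s-Q^t$ has rank $O(s/\ve)$ and norm $O(\ve)$, so $|Q^s-Q^t|^2=O(\ve s)$. It follows that $|h-(1-\M)Q^t|^2=o(s)$. Lemma~\ref{lem:quad}(b) applies to $\M$ and $h$ on the range of $P^\perp$, and
\begin{equation}\label{eq:Qp}
|\bar Q-Q^s|^2=o(s),\qquad|Q_p-Q^s|^2=o(s),\qquad\|Q_p-Q^s\|=o(1).
\end{equation}

\emph{Separating $P$ from $P^\perp$.} Write $\Theta=\Xi(P+O)$ with $\Xi$ and $O$ independent. Here $O$ is Haar on the range of $P^\perp$, and $\Xi P$ is a Haar isometry. Given $\Xi P$, each $\Xi_k$ is uniform among the unitaries that fix the vectors orthogonal to the ranges of $P_k$ and $\Xi_kP_k$. Then $\Theta$ is Haar.

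Let $K_1$ be the linear kernel of Lemma~\ref{lem:linear}(a) for $\hat Q$ and $P$; it depends only on $\Xi,\Xi'$. Let $K_2$ be the kernel of Lemma~\ref{lem:quad}, evaluated at $O'^*O$. For $K=K_1+K_2$ and $m=1$, $\F_1$ is additive, and the $d$ pairs $(\Xi_k,\Xi_k')$ and the pair $(O,O')$ are independent under $\nu_K$. The law of $(\Xi,\Xi')$ is invariant under conjugation by unitaries of the range of $P^\perp$. Therefore $\nu_K(\Xi_k'^*\Xi_k)=Q_k'\oplus\gamma_kI$, with $Q'\succeq\hat Q$. Since $\Xi_k'^*\Xi_k-I$ has rank $o(n)$, taking traces gives $\gamma_k=1-o(1)$. Each $\nu_K(\bigotimes_{k\in J}O_k'^*O_k)$ is positive semidefinite, so
\[
\nu_K(\eta)\ge(1-o(1))\,\nu_K\big(H(\hat Q\oplus O'^*O)\big)\ge H(Q)+\tfrac1n\LL'(\M)-o(s).
\]
The second step uses \eqref{eq:wickH}, \eqref{eq:Qp} and (R2). Now \eqref{eq:tangent}, Lemma~\ref{lem:linear}(a) and \eqref{eq:deficit} give
\begin{align*}
\F_1(un\eta)&\ge u\big(nH(Q)+\LL'(\M)\big)-n\Phi(\hat Q)-\tfrac n2|\bar Q|^2-\LL'(\M)+\LL(\M)-o(ns)\\
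&\ge u\big(nH(Q)+\LL(\M_Q)\big)-n\Phi(Q)-o(ns).
\end{align*}
By \eqref{eq:violate}, this is at least $cns$.
\end{proof}

To prove Theorem~\ref{thm:main}(i), fix $\delta>0$ with $\rho^2\ge(1+\delta)^4$, and scale $X_0$ down to $X'$ with $\rho(X')^2=1+\delta$. If $\rho_0(X')^2\ge1/(1+\delta)$, then $\rho_0(X_0)\ge1+\delta$ and Theorem~\ref{thm:first} applies. Otherwise $X'$ satisfies \eqref{eq:S}. Proposition~\ref{prop:above} with $u=1+\delta$ and Lemma~\ref{lem:test} then conclude.

\paragraph*{Multilinear forms in Haar matrices.}
For the converse, we extend Lemma~\ref{lem:det}(a) to the case where some arguments are Haar matrices. The notation $H(B_I,U_{I^c})$ means that $B_k$ is placed in the modes $k\in I$ and $U_k$ in the others.

\begin{lem}\label{lem:chaos}
Assume \eqref{eq:S}. Let $\Pi$ be a tuple of projectors with $\|\Pi_k^\perp A_k\Pi_k^\perp\|\le\tau\le1$. With probability at least $1-e^{-n}$, a Haar tuple $U$ satisfies the following, for all $I$ and all $B$ with $\|B\|\le3$:
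\begin{align}
|H(B_I,U_{I^c})|&\le L_n(1+|B|^2),\label{eq:X1}\\
|H(B_I,U_{I^c})|&\le L_n\sqrt\tau\,(|B|^2+\rk B_k)\quad\text{if $k\in I$ and $B_k\Pi_k=0$ or $\Pi_kB_k=0$}.\label{eq:X2}
\end{align}
\end{lem}

\begin{proof}
Let $\mathcal B_s$ be the set of matrices with $\|B\|\le3$ and $\|B\|_F^2\le s$. Let $F$ be a multilinear form in at most $d$ matrices, and $1\le l\le n$. Suppose that $\E|F(U)|\le al$ and that
\begin{equation}\label{eq:onesup}
\E\sup_{B_i\in\mathcal B_s}|F(B_I,U_{I^c})|\le as
\end{equation}
for all $s\ge l$, all $i\in I$ and all fixed $B_k\in\mathcal B_s$, $k\in I\setminus\{i\}$. We claim that, with probability at least $1-e^{-nl\log^2n}$, we have $|F(B_I,U_{I^c})|\le L_nas$ for all $I$, all $s\ge l$ and all $B_k\in\mathcal B_s$.

We use induction on $|I^c|$, the case $I^c=\emptyset$ being assumed. Only the values $s=2^jl\le18n$ matter. Fix $s$, $i$ and the $B_k$ for $k\ne i$. Consider the set of tuples $U'$ that satisfy the induction hypothesis and for which the supremum in \eqref{eq:onesup} is at most $4as$. It has measure at least $1/2$. By Lemma~\ref{lem:haar}(c), except with probability $e^{-ns\log^3n}$, we can write $U=U'+B'$ with $U'$ in this set, $\|B'\|\le2$ and $|B'|^2\le Cs\log^3n$. Expanding shows that the supremum over $B_i$ at $U$ is at most $L_nas$. The same argument without the supremum treats $I=\emptyset$.

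The contractions of rank at most $s$ have a net of fixed small mesh and size $e^{Cns}$ in operator norm. The approximation error is the mesh times a sum of two such contractions. So, by a union bound, the estimate holds simultaneously for all $B_i\in\mathcal B_s$ and all contractions $B_k$ of rank at most $s$.

Finally, grouping singular values writes any element of $\mathcal B_s$ as a sum of $O(\log n)$ pieces in $\mathcal B_s$. The piece of level $j\ge0$ has rank at most $2^js$ and norm at most $3\cdot2^{-j/2}$. In a term of the resulting expansion, let $i$ carry the highest level and let $j$ be the second highest level. Multiply these two pieces by $2^{j/2}$ and apply the last estimate at scale $2^js$. The term is at most $2^{-j}L_na2^js$. This proves the claim.

For \eqref{eq:X1}, take $F=H$ and $l=1$. If $I^c\neq\emptyset$, the left side of \eqref{eq:onesup} is at most $\sqrt s\,n^{-|I^c|/2}$ times the Frobenius norm of the array of coefficients in the modes $I^c\cup\{i\}$. This norm is $O(\sqrt{ns})$ if $|I^c|=1$, by Lemma~\ref{lem:det}(a), and it is always $O(\En)$. If $I^c=\emptyset$, use Lemma~\ref{lem:det}(a) directly. So we may take $a=C$.

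For \eqref{eq:X2}, freeze in mode $k$ a contraction $D$ of rank at most $l$ with $D\Pi_k=0$; the other case is symmetric. Then $\|DX_{(k)}\|_F^2\le\tau l$, so all arrays of coefficients have norm $O(\sqrt{\tau l\En})$. For $I^c=\emptyset$, \eqref{eq:polar} gives the bound $C\sqrt{\tau ls}$, since $\tr D^+A_k\le\tau l$. So we may take $a=C\sqrt\tau$. Conclude with a net for $D$ and a union bound over $l$.
\end{proof}

\paragraph*{Expansion of the overlap.}
After a small perturbation, $H$ may be replaced by its Taylor polynomial of degree two.

\begin{prop}\label{prop:taylor}
Assume \eqref{eq:S} and fix $m\in(1,2]$ and $u\in(0,1]$. There is $h\succeq0$ with the following properties. Let $K=un\eta+nh\cdot R$, $\nu=\nu_K$, $Q=\nu(R)$, $\Delta=R-Q$, $\kappa=\nu(K)/n$ and $s=1+\kappa$. Then $|Q|^2\le Cs$, $s\le Cn\ve^6$ and $\kappa=u\nu(\eta)+o(s)$. Moreover, whenever $\rk P\le Cs/\ve^2$,
\begin{equation}\label{eq:taylor}
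\nu(\eta)=H(Q)+\tfrac12\nu\big(\Re\M_Q^P[\Delta,\Delta]\big)+o(s).
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the perturbation.} Let $\omega=\log n$. Choose $h\succeq0$ maximizing
\[
\tfrac1n\F_m(un\eta+nh\cdot R)-\tfrac\omega2|h|^2+\tfrac1n\tr h .
\]
A maximizer exists, since the first term grows at most linearly. Note that $Q=\hE\langle\Theta\rangle^*\langle\Theta\rangle\succeq0$. Positive variations give $\omega h\succeq Q+I/n$. So $h$ is an interior point, $\omega h=Q+I/n$, and
\begin{equation}\label{eq:contact}
\F_m(K+na\cdot R)\le\F_m(K)+na\cdot Q+\tfrac{n\omega}2|a|^2\qquad\text{whenever }h+a\succeq0 .
\end{equation}
By Lemmas~\ref{lem:convex}(b) and \ref{lem:haar}(c), we can couple $R\sim\nu$ with a Haar tuple $U$ so that $\E|R-U|^2\le Cs$. Hence $|Q|^2\le Cs$ and $h\cdot Q=o(s)$. This gives $\kappa=u\nu(\eta)+o(s)$ and $s\le C(1+\En)$. We write
\[
\Delta=U+B,\qquad\|B\|\le3,\qquad\E|B|^2\le Cs .
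\]

\emph{Step 2: covariances.} We claim that for every complex tuple $a$,
\begin{equation}\label{eq:cov}
\nu\big((a\cdot\Delta)^2\big)\le C\omega|a|^2/n .
\end{equation}
The same bound then holds for $B$. Work in one mode, and put $M=\langle\Theta\rangle$, $V=\Theta-M$. Then $\Delta=(M^*M-Q)+M^*V+V'^*M+V'^*V$. For Hermitian $a$, \eqref{eq:hess} and \eqref{eq:contact} bound each of the four terms. This settles the first term for all $a$.

For the last term, write $a=bc^*$ with $bb^*=a^-$ and $cc^*=a^+$. View $Vb$ and $Vc$ as real random vectors under $\mu$, with covariances $\mathsf C_b,\mathsf C_c$. Then
\[
\langle(a\cdot V'^*V)^2\rangle=\tr\mathsf C_b\mathsf C_c\le\|\mathsf C_b\|_F\|\mathsf C_c\|_F,\qquad\|\mathsf C_b\|_F^2=\langle(a^-\cdot V'^*V)^2\rangle .
\]
So the Hermitian case suffices.

For $M^*V$, diagonalize $Q$, and hence $h$, with eigenvalues $q_1\le q_2\le\cdots$. It remains to treat upper triangular $a$. The perturbation enters $\log\ell$ as $\sqrt{2n}\,z\cdot\Theta h^{1/2}$, with $z$ a standard real Gaussian vector. Under $\hE$, given the other noise variables, $z$ has density proportional to $e^{-\Upsilon}$, where $\Upsilon=|z|^2/2-m\log\Lambda_K$. For a vector field $f$, two integrations by parts give
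\[
0\le\hE(f\cdot\nabla\Upsilon-\mathrm{div}f)^2=\hE\big[f\cdot(\nabla^2\Upsilon)f+\tr(\nabla f)^2\big].
\]
For $f=Mah^{-1/2}$, this reads
\[
2mn\,\hE\langle(a\cdot M^*V)^2\rangle\le\sum_{i\le j}|a_{ij}|^2\frac{q_i}{h_j}+2n\,\hE\langle(V\cdot V'a)(V'\cdot Va)\rangle .
\]
We have $q_i/h_j\le\omega$ for $i\le j$, and the last term is at most $2n\hE\langle(a\cdot V'^*V)^2\rangle$. This proves \eqref{eq:cov}.

\emph{Step 3: operator norms.} Let $\Pi_k$ project on the span of the range of $P_k^0$ and of the eigenvectors of $A_k$ with eigenvalue above $\tau=\ve^3$. Then $\rk\Pi\le Cn\ve^3$. Take unit vectors $w$ and $v$, with $v\perp P^0_k$, and use the kernel $na\cdot R$ with $a=(\ve/\omega)vv^*$ in mode $k$.

Given $\Theta'$, let $\mathcal A=\{\Theta:\Re\,w^*R_kv>\sqrt{2\ve}\}$. The mean of $\Theta_kv$ under $\mu(\cdot|\mathcal A)$ has squared norm at least $2\ve$. Apply \eqref{eq:tangent} at the zero kernel, for the prior $\mu(\cdot|\mathcal A)$. It gives $\Gamma\ge\mu(\mathcal A)^m\exp(2m(m-1)n\ve^2/\omega)$. On the other hand, \eqref{eq:Gamma} and \eqref{eq:contact} give $\hE\Gamma\le\exp(\frac32m(m-1)n\ve^2/\omega)$. Therefore
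\[
\nu\big(\Re\,w^*R_kv>\sqrt{2\ve}\big)\le e^{-cn\ve^2/\omega}.
\]
The same holds for $R^*$ by symmetry, and for $U$ and arbitrary $v$ by Lemma~\ref{lem:haar}(a). Nets of size $e^{Cn\ve^3}$ in the range of $\Pi$ then show that
\begin{equation}\label{eq:opnorm}
\|\Pi B\Pi-P^0BP^0\|\le C\sqrt\ve ,
\end{equation}
except with probability $e^{-cn\ve^2/\omega}$. Since $|H|\le C\En$ on bounded tuples, we may ignore this event and the exceptional event of Lemma~\ref{lem:chaos}.

\emph{Step 4: terms of degree at least three.} Expand $H(Q+\Delta)$. The linear terms have mean zero. We show that
\[
\E H(B_I,U_{J\setminus I},Q_{J^c})=o(s)\qquad\text{for }I\subset J,\ |J|\ge3 .
\]
If $I=\emptyset$, the mean is zero. If $|I|=1$, there are at least two Haar factors, and Cauchy--Schwarz gives the bound $C\sqrt s\,\En/n$.

Let $|I|=2$. The term is a bilinear form in the two $B_k$, with a matrix $\mathsf B$ that depends on $U$. Let $p=\lceil\log n\rceil$. We use H\"older's inequality in the form $\E\zeta\chi\le C\|\zeta\|_p\,y$, valid if $0\le\chi\le n^Cy$ and $\E\chi\le y$. If $|J|\ge4$, Lemma~\ref{lem:haar}(b) and Gaussian hypercontractivity bound the $L^p$ norm of $\|\mathsf B\|_F$ by $L_n\En/n$. So the term is $o(s)$.

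If $|J|=3$, then $\mathsf B=\sum_eU_e\mathsf B_e$, summed over the entries of one Haar matrix, with $\sum\|\mathsf B_e\|_F^2\le\En^2$. Put $\sigma=n\ve^{12}$, $\mathsf D_1=\sigma+\sum\mathsf B_e\mathsf B_e^*$ and $\mathsf D_2=\sigma+\sum\mathsf B_e^*\mathsf B_e$. The matrix series $\mathsf D_1^{-1/2}\mathsf B\mathsf D_2^{-1/2}$ has row and column variances at most $1/(n\sigma)$. By Lemma~\ref{lem:haar}(b) and the noncommutative Khintchine inequality \cite{Tropp}, its operator norm has $L^p$ norm at most $C\sqrt{p/(n\sigma)}$. By \eqref{eq:cov}, the quadratic forms $\mathsf D_1,\mathsf D_2$, evaluated at $B_k$ or its conjugate, have mean at most $C\sigma s+C\omega\En^2/n\le C\omega\sigma s$. So the term is at most $L_n\ve^6s$.

Let $|I|\ge3$. Write $B=P^0BP^0+(\Pi B\Pi-P^0BP^0)+B\Pi^\perp+\Pi^\perp B\Pi$, and cut the last two tuples at the singular value $\sqrt\ve$. By \eqref{eq:opnorm}, $B$ is then a sum of pieces of three kinds:
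\begin{itemize}
\item pieces of norm $O(\sqrt\ve)$;
\item pieces of rank at most $|B|^2/\ve$ to which \eqref{eq:X2} applies;
\item the piece $P^0BP^0$.
\end{itemize}
If all pieces in a term are of the first kind, rescale three of them and use \eqref{eq:X1}. The mean is at most $L_n\sqrt\ve\,s$. If one is of the second kind, \eqref{eq:X2} gives $L_n\sqrt\tau s/\ve=L_n\sqrt\ve\,s$.

If one piece is $D=P_k^0B_kP_k^0$, the term is $\tr DT$, where $T=A^{1/2}\Omega A^{1/2}$, $A=P_k^0A_kP_k^0$ and $\|\Omega\|\le C$. By \eqref{eq:X1} and duality, the nuclear norm of $T$ satisfies $\|T\|_1\le L_n(s/\ve^2+|B|^2)$. Diagonalize $A$ on its range, with eigenvalues $a_i$. The matrix $(\sqrt{a_ia_j}/(a_i+a_j))$ is positive semidefinite with diagonal $1/2$, so it is a Schur multiplier of norm $1/2$. Hence $\sum|T_{ij}|^2/(a_i+a_j)\le C\|T\|_1$, and
\[
|\tr DT|^2\le C\|T\|_1\sum_{i,j}(a_i+a_j)|D_{ij}|^2 .
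\]
By \eqref{eq:cov}, the last sum has mean at most $C\omega\En\rk P^0/n\le L_n\ve^4s$. So the term has mean at most $L_n\ve s$.

\emph{Step 5: compression.} We have proved \eqref{eq:taylor} with $\M_Q$ in place of $\M_Q^P$. For $i\neq j$, $\E\Delta_i\otimes\Delta_j=\E B_i\otimes\Delta_j+\E U_i\otimes B_j$. By \eqref{eq:cov}, its squared Frobenius norm is at most $C\omega s/n$. By Lemma~\ref{lem:det}(c), the compression costs $O(\sqrt\omega\,\ve^2s)$.
\end{proof}

\paragraph*{Below the threshold.}

\begin{prop}\label{prop:below}
Assume $\En\le Cn^{1-c_0}$ and $\limsup\rho<1$. Fix $u<1$ and $m\in(1,2]$ with $b=m^3<1/u$. Then $\F_m(un\eta)=o(n)$.
\end{prop}

\begin{proof}
Assumption \eqref{eq:S} holds, and we use the notation of Proposition~\ref{prop:taylor}. By \eqref{eq:tangent}, every kernel $K'$ satisfies
\begin{equation}\label{eq:master}
\F_m(K)+\nu(K')-\F_m(K')\le n\kappa .
\end{equation}
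Taking $K'=0$ shows that it suffices to prove $\kappa=o(1)$. Taking $K'$ linear and supported in $P^0$, Lemma~\ref{lem:linear}(b) gives $\Phi(\hat Q)\le b\kappa$. In particular $Q\prec I$.

By Lemma~\ref{lem:det}(b), enlarge $P^0$ to $P^1$ with $\rk(P^1-P^0)\le Cs$, so that $\N=\M_Q^{P^1}$ has norm at most $\theta$. The function $\mathcal J(W)=\frac12|W|^2-\frac12\N[W,W]$ is strongly convex. Let $D$ minimize $\mathcal J(Q^s+D)$ over $0\preceq D\preceq\sqrt\ve\,P^{1\perp}$. Put $\tilde Q=Q^s+D$ and $\mathsf G=(1-\N)\tilde Q$. Then $|D|^2+|\mathsf G|^2\le Cs$. Add the eigenspace $\{D=\sqrt\ve\}$ to $P^1$ to obtain $P$. The first order conditions give
\[
h':=P^\perp\mathsf GP^\perp\succeq0,\qquad\mathsf G\cdot D\le0 .
\]
Since $\rk(P-P^0)\le Cs/\ve$, we have $|Q^s-P^\perp QP^\perp|^2=O(\ve s)$.

We use \eqref{eq:master} with the kernel
\[
K'=\tfrac nb\,\phi'(\hat Q)\cdot R+nh'\cdot R+\tfrac n2\Re\M_Q^P[R,R].
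\]
By \eqref{eq:taylor},
\[
\tfrac1n\nu(K')=\tfrac1b\phi'(\hat Q)\cdot\hat Q+\mathsf G\cdot Q^s+\tfrac12\N[Q^s,Q^s]+\nu(\eta)-H(Q)+o(s).
\]
Next, $\frac12h'\cdot(1-\M_Q^P)^{-1}h'$ is the maximum of $\mathsf G\cdot W-\mathcal J(W)$ over $W$ supported in $P^\perp$. The unconstrained maximum is attained at $\tilde Q$. So Lemmas~\ref{lem:linear}(b) and \ref{lem:quad}(a) give
\[
\tfrac1n\F_m(K')\le\tfrac1b\tr\psi(\phi'(\hat Q))+\mathsf G\cdot\tilde Q-\mathcal J(\tilde Q)+\tfrac1n\LL(\M_Q^P)+o(s).
\]
Subtracting and using $\mathsf G\cdot D\le0$,
\begin{equation}\label{eq:almost}
\begin{split}
\kappa\ge{}&\nu(\eta)+\Big[\tfrac1b\Phi(\hat Q)+\tfrac12|\tilde Q|^2\Big]\\
&-\Big[H(Q)+\N[Q^s,D]+\tfrac12\N[D,D]\Big]-\tfrac1n\LL(\M_Q^P)-o(s).
\end{split}
\end{equation}

The tuples $\hat Q$ and $\tilde Q$ have orthogonal supports, and $\|\tilde Q\|=o(1)$. So the first bracket is at least $\Phi(Q+D)-(b-1)\kappa-o(s)$. In the second bracket, $\N[D,D]=\M_Q[D,D]$, and $\N[Q^s,D]=\M_Q[Q^s,D]+o(s)$ by (R2). Expand $Q=\hat Q+Q^s$ in $\M_Q[Q^s,D]$. Each term with exactly one factor $Q^s$ appears once in $\nabla H(Q)\cdot D$, and the other terms are $o(s)$ by (R1). So the second bracket is at most $H(Q+D)+o(s)$. Finally, $\LL(\M_Q^P)\le\LL(\M_{Q+D})+o(ns)$ by Lemma~\ref{lem:det}(c,d).

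Now apply \eqref{eq:criterion} at $Q+D$. Inequality \eqref{eq:almost} becomes
\[
b\kappa\ge\nu(\eta)-o(s)=\kappa/u-o(1+\kappa).
\]
Since $b<1/u$, we get $\kappa=o(1)$.
\end{proof}

It remains to deduce (ii) and (iii). Assume $\limsup\rho<1$. For a constant $\epsilon>0$ chosen below, let $w=\langle\mathbf 1_{\eta\le\epsilon}\rangle\in[0,1]$, for the Gibbs measure of $n\eta$. Put
\[
E_1=\E_0[(1-w)\Lambda],\qquad E_2=\E_0[w\Lambda^2]=\E\big[e^{2n\eta}\mathbf 1_{\eta\le\epsilon}\big],
\]
where $R$ is Haar in the last expectation. For every event $\mathcal A$ we have $\mathbb P_1(\mathcal A)\le E_1+\sqrt{E_2\mathbb P_0(\mathcal A)}$. Also $\E_0[w(\Lambda-1)^2]\le E_2-1+2E_1$, so
\[
\TV=\E_0(\Lambda-1)_+\le E_1+\sqrt{E_2-1+2E_1}.
\]
Thus, once $E_1\to0$, contiguity follows from $E_2=O(1)$, and $\TV\to0$ follows from $E_2\le1+o(1)$.

\paragraph*{The $E_1$ term.}
Apply Proposition~\ref{prop:below} to a slightly larger multiple of $X_0$. It provides fixed $\delta>0$ and $m>1$ with $\F_m((1+\delta)n\eta)=o(n)$. Define $\Gamma$ with $K=n\eta$ and $K'=\delta n\eta$. The Ornstein--Uhlenbeck operator with correlation $\sqrt{m-1}$ is a contraction from $L^m$ to $L^2$ \cite{Nelson}. Acting on $\langle\ell'\rangle$, it multiplies the kernel by $m-1$. Hence $\langle e^{2(m-1)\delta n\eta}\rangle^{1/2}\le\Gamma^{1/m}$, and
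\[
E_1\le\E_0[(1-w)^{1/2}\Lambda]\le e^{-(m-1)\delta n\epsilon}\,\big(\E_0[\Lambda^m\Gamma]\big)^{1/m}=e^{-(m-1)\delta n\epsilon+o(n)} .
\]
So $E_1\to0$ for every fixed $\epsilon$.

\paragraph*{The $E_2$ term.}
Let $f=n\Re H(G)$, where $G$ is a tuple of independent Gaussian matrices of variance $1/n$, and let $m_p=2e\|f\|_p/p$. The variable $\eta$ is symmetric, and by Lemma~\ref{lem:haar}(a) the even moments of $n\eta$ are at most those of $f$. Take a small $c_2>0$ and $\epsilon=c_2/(4e)$. Expanding $\cosh(2n\eta)$ on $\{|\eta|\le\epsilon\}$ gives
\begin{equation}\label{eq:E2}
E_2\le1+\sum_{2\le p\le c_2n,\ p\text{ even}}m_p^p+o(1).
\end{equation}

We use Lata\l a's theorem \cite{Latala}. A $d$-linear form $\mathcal T$ in independent standard Gaussian vectors has $L^p$ norm at most $C\sum_{\mathcal P}p^{|\mathcal P|/2}\|\mathcal T\|_{\mathcal P}$ for $p\ge2$. The sum is over partitions of the modes, and $\|\mathcal T\|_{\mathcal P}$ is the injective norm obtained by merging the modes in each block. For $H$, Lemma~\ref{lem:det}(a) bounds this norm by $C$ for $d$ blocks and by $C\sqrt n$ for $d-1$ blocks. It is always $O(\En)$. Therefore, for $p\le n$,
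\[
m_p\le C\big(\sqrt{p/n}+\En/n\big)\quad(d\ge4),\qquad m_p\le C\big(\sqrt{p/n}+\En/\sqrt n\big)\quad(d=3).
\]
If $d\ge4$, or if $\En=o(\sqrt n)$, the sum in \eqref{eq:E2} tends to $0$ when $c_2$ is small. This proves (ii) and the first part of (iii).

Finally, let $d=3$ and $\En=O(\sqrt n)$. Apply \eqref{eq:criterion} to $X_0/\rho$, with $Q_k=qvv^*$ in one mode and $0$ in the others, and let $q\to0$. This gives $\|A_k\|\le\rho^2\sqrt n$. So $f=\Re\mathcal T(g_1,g_2,g_3)$, with standard complex Gaussian vectors $g_k$ and $\mathcal T=n^{-1/2}H$. The array $\mathcal T$ has Frobenius norm $O(1)$ and injective norm $O(n^{-1/2})$, and its three unfoldings have norm at most some fixed $\vartheta<1$.

Fix a small $\sigma>0$. Split $g_k=g_k'+g_k''$, where $g_k'$ is the component along the singular vectors of the $k$-th unfolding with singular value above $\sigma$. There are $O(\sigma^{-2})$ of these. Write $f=f_1+f_2$, where $f_1$ collects the terms with exactly one factor $g_k'$. The term without such a factor has unfoldings of norm at most $\sigma$. The terms with two or more have Frobenius norm $o(1)$. By Lata\l a's theorem,
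\[
\|f_2\|_p/p\le C\big(p^{-1/2}+\sigma+\sqrt{p/n}\big)\qquad\text{for large }n .
\]

Next, $f_1=\Re\langle g',\zeta\rangle$, where $\zeta$ is a vector of bounded dimension that depends only on $g''$. For a unit vector $v$, $\langle\zeta,v\rangle$ is a sum of bilinear forms on the three pairs of modes. Their squared Frobenius norms add up to at most $\vartheta^2$, and their operator norms are $O(n^{-1/2})$. Fix $\vartheta'\in(\vartheta,1)$. The Gaussian integral of Lemma~\ref{lem:quad}(a) gives $\E e^{2t\Re\langle\zeta,v\rangle}\le e^{\vartheta'^2t^2}$ for $|t|\le c\sqrt n$. Choosing $t=\sqrt{p/2}/\vartheta'$,
\[
\|\Re\langle\zeta,v\rangle\|_p\le2^{1/p}\vartheta'\sqrt{p/(2e)}\qquad(p\le c_2n).
\]
Fix $\vartheta''\in(\vartheta',1)$. By a finite net, $\|\zeta\|$ has $L^p$ norm at most $C^{1/p}\vartheta''\sqrt{p/(2e)}$. Given $\zeta$, $f_1$ is Gaussian with variance $\|\zeta\|^2/2$. Hence $2e\|f_1\|_p/p\le C^{1/p}\vartheta''$.

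Choose $\sigma$ and then $c_2$ small, and $p_0$ large. Then $m_p\le(1+\vartheta'')/2$ for $p_0\le p\le c_2n$, while $m_p=O(1)$ for $p<p_0$. By \eqref{eq:E2}, $E_2$ is bounded. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusion}

Criterion \eqref{eq:criterion} is the exact detection threshold for spikes of rank or energy at most $n^{1-c}$. At fixed rank it reduces to $\rho_0=1$, which replaces the sufficient condition \eqref{eq:CL} by a sharp one. From rank $\sqrt n$ on, the log-determinant of the Hessian must be included. Two cases are left open: the critical case $\rho\to1$, and, for $d\ge4$, energies between $n^{1-o(1)}$ and $\beta_d^2n$. Our tests use the likelihood ratio, and we make no claim about their computational cost.

\end{document}
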